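# EFFECT FLEXIBILITY AND SURVIVAL CURVES: MINIMAX EXPONENTS BEYOND THE $K\times M$ GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $d$ covariate effects vary over time with Sobolev regularity $s$, learning the hazard from $n$ censored observations costs at least order $(d/n)^{2s/(2s+1)}$. Survival prediction, however, reports the survival curve. We show that this target has different minimax exponents. We assume a log-linear hazard with isotropic features, a bounded measurable baseline, and unknown conditionally independent censoring that satisfies positivity. For bounded predictors, with $d$ above every power of $\log n$ and polynomially below $n$, the minimax excess Brier score is $(d/n)^{(4s+1)/(4s+2)+o(1)}$. This is the geometric mean of the hazard rate and the parametric rate, and it tends to zero even without temporal smoothness. In contrast, every bounded likelihood fit with fixed numbers $K$ of intervals and $M\le n/d$ of effect modes does no better than the hazard rate. For sub-Gaussian features and $s>1/4$, the minimax risk has order exactly $d/n$, as under proportional hazards, and the threshold $1/4$ cannot be lowered. The geometric-mean upper bound extends to bounded learned representations. Our estimators establish statistical limits and are not computationally efficient.

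## 1 INTRODUCTION

A survival model is used through the probabilities $S(\tau\mid z)=\Pr(T>\tau\mid Z=z)$ that it assigns to new subjects. It is usually fitted and analysed through its hazard. Anonymous (2026) studies log-hazards $a(t)+b(t)^\top z$ fitted with $K$ time intervals and $M$ temporal effect modes. For baseline regularity $r$ and effect regularity $s$, that paper proves that the best pair $(K,M)$ attains the minimax excess log-loss

$$n^{-2r/(2r+1)}+(d/n)^{2s/(2s+1)}.$$

This settles the cost of effect flexibility for hazards. It leaves open the question behind the analysis: what do time-varying effects cost in the survival curves that we report?

One might expect no cost, because integration averages out noise. But the cumulative hazard

$$\Lambda(\tau\mid z)=\int_0^\tau e^{a(t)}e^{b(t)^\top z}\,dt \tag{1}$$

is a mixture of exponential ridge functions. It is a two-layer network in $z$ with one hidden unit for each instant. Effects that oscillate too quickly to be estimated therefore survive integration, as nonlinear dependence on the covariates. Discarding the oscillations loses this signal. Fitting them by likelihood creates a spurious signal of the same form.

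We recover the missing signal directly, without locating it in time. The resulting rates for excess Brier score are as follows. Rows with an $o(1)$ require the growth condition (3) below.

| Setting | Rate |
|---|---|
| Bounded predictors, any fixed $(K,M)$ likelihood fit with $Md\le n$ | at least $(d/n)^{2s/(2s+1)}$ |
| Bounded predictors, minimax | $(d/n)^{(4s+1)/(4s+2)+o(1)}$ |
| Sub-Gaussian features, $s>1/4$, $d\le n$, minimax | $d/n$ |
| Both conditions, $s\le1/4$, $d=n^{o(1)}$, minimax | $n^{-1/2-2s+o(1)}$ |

Baseline regularity appears in none of them. The paper makes four contributions.

- We give a correction that turns hazard error $\varepsilon$ into survival error of order $p/n+\sqrt{\varepsilon p/n}$, plus misspecification. Here $p$ is the entropy of a bounded model at a single time.
- We prove that the resulting exponent is minimax for bounded log-linear hazards under (3), for every $s\ge0$.
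- We prove that every fixed point of the admissible $K\times M$ triangle misses this exponent.
- For sub-Gaussian features, we locate at $s=1/4$ the threshold for attaining $d/n$ uniformly in $d$.

## 2 BACKGROUND AND RELATED WORK

### 2.1 The survival-curve target

We observe $n$ independent copies of $(Y,\Delta,Z)$, where $Y=\min(T,C,1)$, $\Delta=\mathbf 1\{T\le\min(C,1)\}$ and $T\perp C\mid Z$. Write $S=e^{-\Lambda}$ and $W(t,z)=\Pr(Y\ge t\mid Z=z)$. Let $\|\cdot\|$ be the $L_2$ norm under the covariate law $P$, and let $|\cdot|$ be the Euclidean norm. The excess Brier score at horizon $\tau$ is $\|\widehat S(\tau\mid\cdot)-S(\tau\mid\cdot)\|^2$. We study

$$\mathcal R(\widehat S)=\sup_{\tau\le1}\mathbb E\|\widehat S(\tau\mid\cdot)-S(\tau\mid\cdot)\|^2,\qquad \mathfrak M(\mathcal P)=\inf_{\widehat S}\sup_{\mathcal P}\mathcal R(\widehat S).$$

Each of our minimax lower bounds uses one prior for all $\tau\in[1/2,1]$. The minimax rates therefore also hold for the integrated Brier score.

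### 2.2 Hazards, integrals and mixtures

Comte et al. (2011), Munch et al. (2024) and Anonymous (2026) give rates for conditional hazards. Murphy & Sen (1991), Martinussen et al. (2002) and Tian et al. (2005) treat time-varying Cox effects in fixed dimension under smoothness assumptions. Van Houwelingen & Putter (2012) discuss the observation that very different fitted hazards can give similar survival curves. Aalen's (1989) additive model needs no temporal smoothness, but it is closed under integration, whereas (1) leaves the log-linear family. We know of no earlier minimax rates for (1) in growing dimension.

Several of our tools are borrowed. Balancing weights come from Zubizarreta (2015) and Hirshberg & Wager (2021); Pham et al. (2023) use them on risk sets for marginal survival effects. Square-root rates are familiar from convex aggregation and ridge combinations (Juditsky & Nemirovski, 2000; Klusowski & Barron, 2017). Our weighted $\ell_1$ penalty follows Bunea et al. (2007). The sample-split Taylor correction is that of Koltchinskii & Li (2023), in the tradition of Robins et al. (2008). Chaining of robust mean estimates appears in Bartl & Mendelson (2025).

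A threshold at $1/4$ is classical for scalar integral functionals (Bickel & Ritov, 1988; Birgé & Massart, 1995). There the squared-error exponent below the threshold is $8s/(4s+1)$, which vanishes at $s=0$. The exponent $1/2+2s$ found here does not, because the covariates of the subjects who fail reveal the mixture even when event times cannot resolve it.

## 3 MODEL CLASSES AND THE MIXTURE CORRECTION

Fix $H,R_b>0$, $c_0\in(0,1]$, $\sigma\ge1$ and $s\ge0$. Let $\phi_0=1$ and $\phi_m(t)=\sqrt2\cos(\pi mt)$, and expand $b=\sum_m\theta_m\phi_m$. In model (1), assume that $\mathbb EZ=0$, $\mathbb EZZ^\top=I_d$ and

$$|a(t)|\le H,\quad |b(t)|\le H,\quad \Pr(C\ge1\mid Z)\ge c_0,\quad \sum_{m\ge1}(\pi m)^{2s}|\theta_m|^2\le R_b^2. \tag{2}$$

The baseline is only measurable. At $s=0$, so are the effects. We consider two classes satisfying these conditions.

- The **bounded class** $\mathcal B_s$ also requires $|b(t)^\top z|\le H$ on the support of $Z$. Estimators may use this support, as the bounded sieve of Anonymous (2026) does.
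- The **light-tailed class** $\mathcal L_s$ instead requires $\mathbb Ee^{v^\top Z}\le e^{\sigma^2|v|^2/2}$ for all $v$. It includes Gaussian features.

After whitening and a change of constants, $\mathcal B_s$ contains the class of Anonymous (2026). Some results assume that, for a fixed $\gamma>0$,

$$\log d/\log\log n\to\infty,\qquad d\le n^{1-\gamma}. \tag{3}$$

To accommodate learned representations, we define the correction for general covariates $X$, with $T\perp C\mid X$ and

$$\lambda(t\mid x)=e^{a(t)+f_t(x)},\qquad |a|,|f_t|\le H,\qquad \Pr(C\ge1\mid X)\ge c_0. \tag{4}$$

Then $W\ge w_0:=c_0\exp(-e^{2H})$. Let $\mathcal F$ be a finite class of functions of $x$ bounded by $H$, and let $\mathcal G$ be a finite dictionary of functions bounded by one. With $\|\cdot\|_n$ the empirical norm, put

$$\zeta^2=\int_0^1\min_{f\in\mathcal F}\|f_t-f\|^2dt,\qquad \delta^2=\frac{\log(n|\mathcal F||\mathcal G|)}n,\qquad \varpi(g)=\|g\|_n+\delta .$$

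Fix a horizon $\tau$ and a preliminary estimate $\widetilde\Lambda$ of $\Lambda(\tau\mid\cdot)$ computed from independent data. At each time $t$, choose weights $w(t)\in[0,1/w_0]^n$, equal to zero whenever $Y_i<t$, that minimise

$$\max_{g\in\mathcal G,\,f\in\mathcal F}\ \frac1{\varpi(g)}\Big|\frac1n\sum_i(w_i-1)\,g(X_i)e^{f(X_i)}\Big|. \tag{5}$$

Break ties by a fixed rule. Form the responses $V_i=\Delta_i\mathbf 1\{Y_i\le\tau\}w_i(Y_i)$. Writing $u_c=\sum_gc_gg$ and $|c|_*=\sum_g|c_g|\varpi(g)$, set

$$\widehat c\in\arg\min_{|c|_1\le L}\big\{\|V-\widetilde\Lambda-u_c\|_n^2+4C_1\delta|c|_*\big\},\qquad \widehat\Lambda=\widetilde\Lambda+u_{\widehat c}, \tag{6}$$

where $L$ is a constant and $C_1$ depends only on $H$ and $c_0$. The estimate $\widehat S=\exp\{-\max(\widehat\Lambda,0)\}$ has loss at most $\min\{\|\widehat\Lambda-\Lambda(\tau\mid\cdot)\|^2,1\}$.

**Proposition 1** (Mixture correction)**.** *Under (4), suppose that $\Lambda(\tau\mid\cdot)-\widetilde\Lambda=u_c+e$ with $|c|_1\le L$, where $c$ and $e$ are unknown and may depend on the preliminary data. Then*

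$$\mathbb E\min\{\|\widehat\Lambda-\Lambda(\tau\mid\cdot)\|^2,1\}\lesssim\delta^2+\zeta^2+\mathbb E\|e\|^2+\delta\,\mathbb E\sum_g|c_g|\,\|g\| .$$

*Proof.* See Appendix C.1.

Without correction, the mixture $u_c$ can contribute the square of $\sum_g|c_g|\|g\|$ to the risk. The correction replaces one of these two factors by $\delta$. No censoring model is fitted.

## 4 STATISTICAL LIMITS

### 4.1 From hazards to survival curves

A preliminary hazard fit makes every component of the missing mixture small. This yields a general bound.

**Theorem 2** (Geometric-mean bound)**.** *Under (4), let $p=\log(n|\mathcal F|)$. Let $t\mapsto\widehat f_t\in\mathcal F$ be any pilot computed from independent data, with error $\varepsilon=\mathbb E\int_0^1\operatorname{Var}_P(f_t-\widehat f_t)\,dt$. There is an estimator, using neither $\varepsilon$ nor $\zeta$, with*

$$\mathcal R(\widehat S)\lesssim\zeta^2+\frac pn+\sqrt{\frac{\varepsilon p}n}.$$

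*Proof.* See Appendix C.2.

The class $\mathcal F$ describes a single time. It may be a discretised network with a clipped scalar output, and the pilot may have a jointly trained encoder. A constant pilot already gives $\zeta^2+\sqrt{p/n}$, even if all the true network weights change arbitrarily over time.

### 4.2 The minimax exponent for bounded predictors

**Theorem 3** (Bounded predictors)**.** *For every $s\ge0$, $d\ge1$ and $n\ge2$,*

$$\mathfrak M(\mathcal B_s)\lesssim\Big(\frac{d\log n}n\Big)^{\frac{4s+1}{4s+2}}.$$

*Under (3), $\mathfrak M(\mathcal B_s)=(d/n)^{\frac{4s+1}{4s+2}+o(1)}$. The lower bound holds even with a known covariate law, $a=0$ and no censoring before time one.*

*Proof.* See Appendices C.3 and C.4.

The lower bound hides many parity functions of the covariates in effects that change about once per event within a subgroup. It needs enough dimensions to hold these parities. Some growth condition is in fact necessary.

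**Proposition 4** (Logarithmic dimension)**.** *If $d\le(\log n)^{1+o(1)}$, then $\mathfrak M(\mathcal B_0)\le n^{-1+o(1)}$.*

*Proof.* See Appendix C.5.

The polynomial cost in Theorem 3 is therefore invisible to fixed-dimensional asymptotics.

### 4.3 The cost of staying in the triangle

Let $\widehat S_{K,M}$ be the survival curve obtained by minimising the censored negative log-likelihood over

$$\log\lambda(t\mid z)=\alpha_j+\sum_{m<M}\phi_m\Big(\frac{j-1/2}K\Big)\gamma_m^\top z,\qquad t\in I_j=\Big(\frac{j-1}K,\frac jK\Big].$$

This is the estimator of Anonymous (2026), except that we impose the envelope $H$ separately on the intercept and on the effect term, to match $\mathcal B_s$.

**Theorem 5** (Likelihood fits)**.** *Let $s\ge0$ and let $n/d$ exceed a sufficiently large constant. For all deterministic $1\le M\le K$ with $Md\le n$,*

$$\sup_{\mathcal B_s}\mathcal R(\widehat S_{K,M})\gtrsim(d/n)^{2s/(2s+1)} .$$

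*Proof.* See Appendix C.6.

In the worst case, integrating the fitted hazard does not improve its effect rate. At $s=1$ its exponent is at most $2/3$, while the optimum under (3) is $5/6$. At $s=0$ no such sequence of pairs $(K,M)$ is uniformly consistent.

### 4.4 Light tails and the parametric rate

**Theorem 6** (Threshold at one quarter)**.**

*(i) Fix an integer $k\ge3$. For $d\le n$ and every integer $K$ with $(n/d)^{2/3}\le K\le2(n/d)^{1-1/k}$, there is an estimator that treats $K$ intervals separately and has risk $\lesssim d/n+K^{-4\min(s,1)}$ on $\mathcal L_s$.*

*(ii) If $s>1/4$ and $d\le n$, then $\mathfrak M(\mathcal L_s)\asymp d/n$.*

*(iii) If $0\le s\le1/4$ and (3) holds, then*

$$n^{-1/2-2s-o(1)}\le\mathfrak M(\mathcal B_s\cap\mathcal L_s)\le(d/n)^{1/2+2s-o(1)} .$$

*The exponents agree when $d=n^{o(1)}$. In that regime, the rate $d/n$ is unattainable on $\mathcal L_s$ for every $s<1/4$.*

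*Proof.* See Appendix C.7.

Above the threshold, dropping proportional hazards costs only a constant factor. Part (i) also shows that the optimal rate holds over a polynomially wide range of $K$, with no sharing of effects across intervals. Once the nonlinear bias is removed, the interval errors average out.

## 5 CONCLUSION

Hazards and survival curves pay different prices for time-varying effects. Under (3), the survival-curve exponent for bounded predictors lies halfway between the hazard exponent and one. For sub-Gaussian features it reaches one as soon as $s>1/4$. The reason is that unresolved temporal variation becomes a mixture over covariate directions, and this mixture can be learned without recovering the effects that produced it.

## A DISCUSSION, SCOPE, AND LIMITATIONS

The estimators use exact follow-up times, the constants defining the class, and nets of exponential size. Whether polynomial-time methods attain the same rates is open.

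Theorem 3 determines the exponent, not the subpolynomial factor. It is a worst-case statement over designs. For $s>0$, its hard instances, like those of Theorem 5, place the temporal variation in small subgroups. Theorem 5 does not cover data-dependent choices of $(K,M)$. Theorem 6(iii) leaves a gap when $d$ is polynomial in $n$, and we do not decide whether $d/n$ is attainable at exactly $s=1/4$. For learned representations we prove only the upper bound of Theorem 2.

## B CONVENTIONS AND STANDARD TOOLS

Implicit constants may depend on $H,R_b,c_0,\sigma,s,L$ and, in Appendix C.7, on $k$. They never depend on $n,d,K,M$ or $\tau$. Since the loss is at most one, upper-bound proofs may assume that $n$ is large and the claimed rate is small. They may also discard events of probability $O(1/n)$. A fixed number of sample splits changes only constants. Notation introduced within a proof is local to it.

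Let $R_i(t)=\mathbf 1\{Y_i\ge t\}$ and $N_i(t)=\Delta_i\mathbf 1\{Y_i\le t\}$. Given the covariates, $N_i$ has intensity $R_i(t)\lambda(t\mid X_i)$, and no two of these processes jump together. We use four standard facts.

**(T1)** A mean-zero martingale with jumps at most $J$ and predictable variation at most $v$ is $O(\sqrt{vx}+Jx)$ in absolute value with probability at least $1-2e^{-x}$ (van de Geer, 1995). This includes Bernstein's inequality.

**(T2)** A ball of radius $r$ in a $D$-dimensional normed space contains an $\eta$-net of size at most $(1+2r/\eta)^D$.

**(T3)** For responses and candidates in $[0,1]$, least squares over a finite class $\mathcal N$ has expected squared $L_2$ error at most a constant times the sum of the best candidate's error and $\log(e|\mathcal N|)/n$ (Barron, 1991).

**(T4)** Independent centred Hilbert-space vectors satisfy $\mathbb E|\sum\xi_i|^q\lesssim_q(\sum\mathbb E|\xi_i|^2)^{q/2}+\sum\mathbb E|\xi_i|^q$ for $q\ge2$ (Pinelis, 1994). Taking a binomial limit bounds a centred sum of Poisson$(n')$ copies of $\xi$ by a constant times $(n'\mathbb E|\xi|^2)^{q/2}+n'\mathbb E|\xi|^q$.

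## C PROOFS

### C.1 Proof of Proposition 1

**Setup.** Condition on the preliminary data. Let $f_t^\circ\in\mathcal F$ attain the minimum in the definition of $\zeta$.

**Step 1: Show that balance is achievable.** Condition also on the covariates. The processes $w_i^*(t)=R_i(t)/W(t,X_i)$ are independent, feasible in (5), and have mean one. Each is a martingale in its own filtration, because $\Pr(Y_i\ge t\mid Y_i\ge t',X_i)=W(t,X_i)/W(t',X_i)$ for $t'\le t$.

For fixed $g$ and $f$, exponentials of $n^{-1}\sum_i(w_i^*(t)-1)g(X_i)e^{f(X_i)}$ are thus submartingales. By Doob's maximal inequality, the Chernoff proof of Bernstein's inequality at $t=1$ controls the supremum over $t$. A union bound over $\mathcal F\times\mathcal G$ bounds each supremum by $O(\delta\|g\|_n+\delta^2)=O(\delta\varpi(g))$, with probability $1-O(1/n)$. Hence the minimum in (5) is $O(\delta)$ for all $t$.

**Step 2: Decompose the responses.** The weights depend only on the covariates and the current risk set, so they are predictable. Since $w_iR_i=w_i$, we have $V_i-\Lambda(\tau\mid X_i)=\xi_i+e_i'$, where

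$$\xi_i=\int_0^\tau w_i\{dN_i-R_i\lambda(t\mid X_i)dt\}+\int_0^\tau(w_i-1)e^{a+f_t^\circ(X_i)}dt,$$

$$e_i'=\int_0^\tau(w_i-1)e^a\{e^{f_t(X_i)}-e^{f_t^\circ(X_i)}\}dt .$$

Boundedness gives $\mathbb E\|e'\|_n^2\lesssim\zeta^2$. The martingale part of $\langle\xi,g\rangle_n$ has jumps $O(1/n)$ and predictable variation $O(\|g\|_n^2/n)$. By (T1) and Step 1, there is a constant $C_1$ such that, with probability $1-O(1/n)$,

$$|\langle\xi,g\rangle_n|\le C_1\delta\varpi(g)\qquad\text{for all }g\in\mathcal G.$$

**Step 3: Bound the empirical error.** Put $h=u_{\widehat c}-u_c$ and $\bar e=e+e'$. Comparing $\widehat c$ with $c$ in (6) gives

$$\|h\|_n^2\le2\langle\xi+\bar e,h\rangle_n+4C_1\delta(|c|_*-|\widehat c|_*).$$

Now $|\langle\xi,h\rangle_n|\le C_1\delta(|c|_*+|\widehat c|_*)$ and $2\langle\bar e,h\rangle_n\le\frac12\|h\|_n^2+2\|\bar e\|_n^2$. Therefore

$$\tfrac12\|h\|_n^2+2C_1\delta|\widehat c|_*\le6C_1\delta|c|_*+2\|\bar e\|_n^2. \tag{7}$$

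**Step 4: Pass to the population norm.** By (T1), with probability $1-O(1/n)$, all $g,g'\in\mathcal G$ satisfy $|\langle g,g'\rangle-\langle g,g'\rangle_n|\lesssim\delta(\|g\|+\delta)$. Taking $g'=g$ shows that $\|g\|\lesssim\varpi(g)$. Expanding the square then yields

$$\|h\|^2-\|h\|_n^2\lesssim\delta\,|\widehat c-c|_*\,|\widehat c-c|_1\lesssim\delta(|\widehat c|_*+|c|_*).$$

With (7), this gives $\|h\|^2\lesssim\delta|c|_*+\|\bar e\|_n^2$. Finally, $\widehat\Lambda-\Lambda(\tau\mid\cdot)=h-e$ and $\mathbb E\|g\|_n\le\|g\|$. Taking expectations proves the claim. □

### C.2 Proof of Theorem 2

**Step 1: Remove the baseline.** Write $r_t=e^{f_t}$ and $\widehat r_t=e^{\widehat f_t}$. On one half of the sample, form the Breslow (1972) estimator

$$\widetilde\Lambda(x)=\int_0^\tau\widehat r_t(x)\frac{\sum_idN_i(t)}{\sum_iR_i(t)\widehat r_t(X_i)}.$$

Its compensator is $\int_0^\tau e^{a(t)}\gamma_t\widehat r_t(x)\,dt$, where, with $0/0=0$,

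$$\gamma_t=\frac{\sum_iR_i(t)r_t(X_i)}{\sum_iR_i(t)\widehat r_t(X_i)}\in[0,e^{2H}].$$

The number $n_t$ at risk is binomial with success probability at least $w_0$. For every $x$, the martingale part therefore has variance $\lesssim\int_0^1\mathbb E[\mathbf 1\{n_t>0\}/n_t]\,dt\lesssim1/n$.

**Step 2: Bound each mixture component.** Let $\gamma_t^*=\exp\int(f_t-\widehat f_t)\,dP$. Then $\|r_t-\gamma_t^*\widehat r_t\|^2\lesssim\operatorname{Var}_P(f_t-\widehat f_t)$. If $n_t>0$, Cauchy–Schwarz bounds $|\gamma_t-\gamma_t^*|^2$ by a constant times the risk-set average of $(r_t-\gamma_t^*\widehat r_t)^2$. Given the risk-set indices, the corresponding covariates have density at most $1/w_0$ relative to $P$. Also $\Pr(n_t=0)\lesssim1/n$. Hence

$$\mathbb E\int_0^1\|r_t-\gamma_t\widehat r_t\|^2dt\lesssim\varepsilon+1/n .$$

**Step 3: Correct.** Take

$$\mathcal G=\{e^{-3H}(e^f-\gamma e^{f'}):\ f,f'\in\mathcal F,\ \gamma\in n^{-1}\mathbb Z\cap[0,e^{2H}]\},$$

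so that $\delta^2\lesssim p/n$. Replace $f_t$ by $f_t^\circ$ and round $\gamma_t$ down to the grid. This gives $g_t\in\mathcal G$ with

$$\Lambda(\tau\mid\cdot)-\widetilde\Lambda=\int_0^\tau e^{a(t)+3H}g_t\,dt+e,\qquad\mathbb E\|e\|^2\lesssim\zeta^2+1/n,$$

and $\mathbb E\int\|g_t\|dt\lesssim\sqrt\varepsilon+\zeta+n^{-1/2}$. Apply Proposition 1 on the other half, with $L=e^{4H}$. □

### C.3 Proof of the upper bound in Theorem 3

**Step 1: Build finite classes.** Supremum norms below are over the support of $Z$. Let $\mathcal F$ be a $1/n$-net, in supremum norm, of the linear functions bounded by $3H$. By (T2), $p\lesssim d\log n$, and $\zeta\le1/n$.

Let $F_M$ be the Fejér operator, which multiplies cosine mode $m$ by $(1-m/M)_+$ and contracts the supremum norm. The function $b_M=(2F_{2M}-F_M)b$ uses at most $2M$ modes. It satisfies $|b_M(t)^\top z|\le3H$ and $\int|b-b_M|^2\lesssim M^{-2s}$. Let $\mathcal N$ be a $1/n$-net of all functions $\sum_{m<2M}\phi_m(t)v_m^\top z$ bounded by $3H$. Then $\log|\mathcal N|\lesssim Md\log n$.

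**Step 2: Fit a pilot without the baseline.** As in nested case–control sampling, we compare subjects within a risk set. Divide a subsample into disjoint pairs. Call a pair informative if one member has an observed event at $t=\min(Y_1,Y_2)$. Relative to $dt\,P(dz_1)P(dz_2)$, informative pairs have subdensity

$$W(t,z_1)W(t,z_2)\{\lambda(t\mid z_1)+\lambda(t\mid z_2)\}\asymp1.$$

Given $(t,z_1,z_2)$, the event belongs to the first member with probability $\operatorname{expit}\{b(t)^\top(z_1-z_2)\}$. Fit this binary regression by least squares over $\mathcal N$, giving uninformative pairs response and prediction zero.

The expit function is bi-Lipschitz on bounded intervals, and $\mathbb E\{h(Z_1)-h(Z_2)\}^2=2\operatorname{Var}_Ph$. After rounding each time slice of the fit to $\mathcal F$, (T3) gives

$$\varepsilon\lesssim M^{-2s}+Md\log n/n.$$

**Step 3: Combine.** Choose $M=\lceil(n/(d\log n))^{1/(2s+1)}\rceil$ and apply Theorem 2 with envelope $3H$. □

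### C.4 Proof of the lower bounds in Theorems 3 and 6(iii)

**Lemma 7** (Hidden parities)**.** *There are constants $\alpha\in(0,1]$ and $K_0$ with the following property. Suppose that positive integers $k,D,G,K$ and a number $\rho\in[K^{-1/2},1]$ satisfy*

$$GD\le d,\qquad\binom Dk\ge K\ge K_0,\qquad GK\le n,\qquad\rho GK^{2s+1}\le n.$$

*Then $\mathfrak M(\mathcal B_s)\gtrsim(\alpha/k)^{2k}\rho G\sqrt K/n$, with a constant independent of these parameters. If $G=1$ and $K=n$, the same bound holds for $\mathcal B_s\cap\mathcal L_s$.*

*Proof.*

**Step 1: Construct the design and prior.** Put $q=K/n$. A subject belongs to each of $G$ strata with probability $q$, and otherwise to none. Reserve $G$ blocks of $D$ coordinates. In stratum $g$, block $g$ equals $\xi/\sqrt q$ with $\xi$ uniform on $\{\pm1\}^D$. Every other reserved coordinate is zero. Fill the remaining coordinates with independent signs. This design is centred and isotropic. When $G=1$ and $K=n$, it consists of independent signs and is sub-Gaussian.

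Let $N=\lceil C_2\rho\sqrt K\rceil$ for a large constant $C_2$. Then $N\le K$ if $K_0$ is large. Fix distinct $k$-subsets $A_1,\dots,A_N$ of $\{1,\dots,D\}$, and draw $\omega$ uniformly from $\{\pm1\}^{G\times N}$. Given $\omega$, draw vectors $v_{gj}\in\{0,\pm1\}^D$ independently for all strata $g$ and intervals $j\le K$:

- with probability $1-\rho$, set $v_{gj}=0$;
- otherwise choose $l$ uniformly, and put uniform signs on $A_l$ subject to their product being $\omega_{gl}$, with zeros elsewhere.

Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Take $a=0$ and no censoring before time one. On $I_j$, let block $g$ of $b(t)$ be $\sqrt q(\alpha/k)\varphi(Kt-j+1)v_{gj}$. The unreserved coordinates of $b$ are zero.

**Step 2: Check class membership.** Both $|b(t)^\top z|$ and $|b(t)|$ are at most $\alpha$. Call a draw admissible if at most $2\rho GK$ of the vectors $v_{gj}$ are nonzero. By Chebyshev's inequality, this fails with probability at most $K^{-1/2}$.

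For an admissible draw and each fixed integer $\ell\ge0$, we have $\int|b^{(\ell)}|^2\lesssim\alpha^2q\rho GK^{2\ell}$. Since $b$ vanishes near both endpoints, Parseval's identity applies to its derivatives. Hölder's inequality between $\ell=0$ and an integer $\ell>s$ gives

$$\sum_{m\ge1}(\pi m)^{2s}|\theta_m|^2\lesssim\alpha^2q\rho GK^{2s}\le\alpha^2.$$

For small $\alpha$, all admissible draws lie in $\mathcal B_s$.

**Step 3: Show that each sign is hard to test.** Let $\mathbb P_\omega$ be the law of the data after averaging over the $v_{gj}$. Suppose that $\omega$ and $\omega'$ differ only at $(g,l)$. Condition on the covariates, and let $n_g$ be the size of stratum $g$. Only this stratum's law changes.

The vector $v_{gj}$ is independent of the history before $I_j$. Given that history, the stratum's data in $I_j$ therefore follow a mixture $\int Q_v\,\nu_\omega(dv)$, and $\|\nu_\omega-\nu_{\omega'}\|_1=2\rho/N$. If $J$ counts the stratum's events in $I_j$, the counting-process likelihood gives

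$$|\log(dQ_v/dQ_0)|\le\alpha J+(e^\alpha-1)n_g/K\le J+2n_g/K .$$

The chi-squared divergence between the two mixtures is thus at most

$$(2\rho/N)^2\,\mathbb E_{Q_0}\exp\{3J+6n_g/K\}.$$

Under $Q_0$, the count $J$ is stochastically dominated by $\mathrm{Bin}(n_g,1/K)$, so the last expectation is $e^{O(n_g/K)}$. This has bounded mean, because $n_g\sim\mathrm{Bin}(n,K/n)$. The chain rule over intervals yields

$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})\lesssim K\rho^2/N^2\le C_2^{-2}.$$

For large $C_2$, Pinsker's inequality shows that every estimate of $\omega_{gl}$ errs with probability at least $3/8$.

**Step 4: Show that each sign matters.** Let $\chi_l(\xi)=\prod_{i\in A_l}\xi_i$. For a scalar $y$,

$$e^{yv^\top\xi}=\prod_{i:\,v_i\ne0}(\cosh y+v_i\xi_i\sinh y).$$

For $v=v_{gj}$, the coefficient of $\chi_l$ is $\omega_{gl}\sinh^ky$ if $v_{gj}$ has support $A_l$, and zero otherwise. Fix $\tau\ge1/2$. In stratum $g$, the coefficient of $\chi_l$ in $\Lambda(\tau\mid\cdot)$ therefore has sign $\omega_{gl}$. Its magnitude is at least $(\alpha/k)^kn_{gl}/(2K)$, where $n_{gl}\sim\mathrm{Bin}(\lfloor K/2\rfloor,\rho/N)$ counts the intervals in the first half that use $A_l$.

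The mean of $n_{gl}$ is $\gtrsim\sqrt K$. So for large $K_0$, with probability at least $7/8$, the draw is admissible and $n_{gl}\ge K\rho/(4N)$.

Given any $\widehat S$, clip it to $[\exp(-e^\alpha),1]$ and set $\widehat\Lambda=-\log\widehat S$. Then $\|\widehat\Lambda-\Lambda\|\lesssim\|\widehat S-S\|$. Estimate $\omega_{gl}$ by the sign of the corresponding coefficient of $\widehat\Lambda$. With probability at least $1/4$, this sign is wrong while the preceding event holds. Bessel's inequality within each stratum gives

$$\mathbb E\big[\|\widehat\Lambda-\Lambda\|^2\mathbf 1\{\text{admissible}\}\big]\gtrsim qGN\Big(\frac\alpha k\Big)^{2k}\frac{\rho^2}{N^2}\gtrsim\Big(\frac\alpha k\Big)^{2k}\frac{\rho G\sqrt K}n .$$

The left side is at most a constant times the maximal risk over the class. □

**Choice of parameters.** Under (3), take $D=\min\{d,\lfloor e^{\sqrt{\log n}}\rfloor\}$ and $k=\lceil2\log n/\log D\rceil$. Then $D=n^{o(1)}$ and $(\alpha/k)^{2k}=n^{-o(1)}$. Eventually $D\ge k^2$, so $\binom Dk\ge(D/k)^k\ge n$.

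For Theorem 3, choose $\rho=1$, $G=\lfloor d/D\rfloor$ and $K=\lfloor(n/G)^{1/(2s+1)}\rfloor$. Lemma 7 gives

$$n^{-o(1)}(G/n)^{\frac{4s+1}{4s+2}}=(d/n)^{\frac{4s+1}{4s+2}+o(1)}.$$

For Theorem 6(iii), choose $G=1$, $K=n$ and $\rho=n^{-2s}$, which is allowed because $s\le1/4$. Lemma 7 gives $n^{-1/2-2s-o(1)}$. □

### C.5 Proof of Proposition 4

Let $k=\lceil2\log n/\log\log n\rceil$. Taylor expansion in (1) approximates $\Lambda(\tau\mid\cdot)$ within $O(1/n)$, uniformly on the support, by a polynomial $Q$ of degree at most $k$. These polynomials form a space of dimension at most $\{e(1+d/k)\}^k=n^{o(1)}$. Let $\mathcal G$ be a $1/n$-net of its supremum-norm unit ball, and take $\mathcal F$ from Appendix C.3. Then $\delta^2\le n^{-1+o(1)}$.

Suppose that $\widetilde\Lambda$ is such a polynomial, is bounded by a constant, and has mean squared error $E$. For a suitable constant $L$, we have $Q-\widetilde\Lambda=Lg+O(1/n)$ with a single $g\in\mathcal G$. Proposition 1 produces another bounded polynomial with mean squared error $\lesssim\delta^2+\delta\sqrt E$. Starting from zero, $\ell$ rounds on fresh splits give error $\lesssim_\ell\delta^{2-2^{1-\ell}}$. Since $\ell$ is arbitrary, the claim follows. □

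### C.6 Proof of Theorem 5

**Setup.** Let $Z=\xi e_g/\sqrt q$ with probability $q/2$ for each $g\le d$ and $\xi=\pm1$, and let $Z=0$ otherwise. We will have $dq\le1/2$. Put $m=nq$. Take $a=0$, no censoring before time one, and log-hazard $\xi h(t)$ in each stratum $g$. The fitted log-hazard there is $\widehat\alpha(t)+\xi\widehat h_g(t)$, with $\widehat h_g$ in the span $\mathcal V$ of the first $M$ cosine step functions. These step functions are orthonormal. In this proof, norms are taken over time.

**Step 1: Reduce to a contrast.** Define

$$\Gamma=\Lambda(1\mid e_g/\sqrt q)+\Lambda(1\mid-e_g/\sqrt q)-2\Lambda(1\mid0)=2\int(\cosh h-1).$$

Its fitted value is $\widehat\Gamma_g=2\int e^{\widehat\alpha}(\cosh\widehat h_g-1)\asymp\|\widehat h_g\|^2$. All cumulative hazards are bounded and $\Pr(Z=0)\ge dq$, so

$$\mathcal R(\widehat S_{K,M})\gtrsim q\sum_g\mathbb E(\widehat\Gamma_g-\Gamma)^2. \tag{8}$$

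**Step 2: Expand the likelihood.** Fix $g$, and let sums run over its subjects. Define $U\in\mathcal V$ by $\langle U,v\rangle=m^{-1}\sum\Delta_i\xi_iv(Y_i)$ for $v\in\mathcal V$, and put $D(t)=m^{-1}\sum\xi_iR_i(t)$. Independence across subjects gives

$$\mathbb E\|U-\mathbb EU\|^2\le2M/m,\qquad\mathbb E\|D-\mathbb ED\|^2\le1/m .$$

Among $v\in\mathcal V$ with $|v|\le H$, the function $\widehat h_g$ maximises

$$\ell(v)=\langle U-e^{\widehat\alpha}D,v\rangle-Q(v),\qquad Q(v)=\frac1m\sum\int R_ie^{\widehat\alpha}(e^{\xi_iv}-1-\xi_iv)\,dt\ge0 .$$

Let $\mathcal A$ be the event that the stratum has at most $2m$ subjects, of whom at least $\exp(-e^H)m/2$ survive to time one. Then $\Pr(\mathcal A^c)\lesssim1/m$, and $Q(v)\asymp\|v\|^2$ on $\mathcal A$. Set $m_*=\lfloor(n/(2d))^{1/(2s+1)}\rfloor$, and let $c_3>0$ be a small constant.

**Step 3: Few modes lose the signal.** Suppose that $M\le c_3m_*$. Take $m=m_*$ and $h(t)=\alpha\cos(\pi mt)$. The Sobolev sum is $\lesssim\alpha^2dqm^{2s}\le\alpha^2$, so this truth lies in $\mathcal B_s$ for a small constant $\alpha$. Also $\Gamma\ge\alpha^2/2$.

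Since $\int_0^t\sinh h=O(1/m)$, the survival functions $S_\pm$ for $\xi=\pm1$ differ by $O(1/m)$ uniformly. Thus $\|\mathbb ED\|\lesssim1/m$. Every $v\in\mathcal V$ has supremum at most $\sqrt{2M}\|v\|$. Its total variation is at most $\pi M\|v\|$, by Cauchy–Schwarz and orthogonality of the discrete sine vectors formed by its successive differences. Integration by parts gives

$$|\langle\mathbb EU,v\rangle|=\tfrac12\Big|\int v\,d(S_+-S_-)\Big|\lesssim M\|v\|/m .$$

On $\mathcal A$, the inequality $\ell(\widehat h_g)\ge0$ implies $\|\widehat h_g\|\lesssim\|U\|+\|D\|$. Hence $\mathbb E\widehat\Gamma_g\lesssim M/m\le c_3$. For small $c_3$, (8) is $\gtrsim dm_*/n$.

**Step 4: Many modes create a false signal.** Suppose that $M>c_3m_*$, so that $M$ is large. Take $m=M/2$ and $h=0$. Then $\Gamma=0$, both $U$ and $D$ are centred, and $\mathbb E\|U\|^2\le4$.

Let $F$ project onto $\mathcal V$ and multiply mode $l$ by $1-l/M$. Its kernel is an average of two Fejér kernels evaluated at interval midpoints. Thus $0\le F(t,y)\le M$, $\int F(t,y)\,dy=1$ and $\iint F^2\ge M/3$.

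For each $t$, the variable $FU(t)=m^{-1}\sum\Delta_i\xi_iF(t,Y_i)$ is a sum of independent symmetric terms bounded by two. Its variance is $m^{-1}\int F(t,y)^2e^{-y}dy\le2$. Therefore $\mathbb E\|FU\|_2^2\gtrsim1$ and $\mathbb E\|FU\|_4^4\lesssim1$. Hölder's inequality gives $\mathbb E\|FU\|_1\gtrsim1$.

For $0<\eta\le H$, the function $v=\eta F\operatorname{sign}(FU)$ is feasible. On $\mathcal A$,

$$(\|U\|+e^H\|D\|)\|\widehat h_g\|\ge\ell(\widehat h_g)\ge\ell(v)\ge\eta\|FU\|_1-\eta e^H\|D\|-O(\eta^2).$$

Take expectations on $\mathcal A$. The $D$ term and the omitted event each cost $O(m^{-1/2})$. For a small constant $\eta$ and large $m$, the expectation of the right side is bounded below by a positive constant. Cauchy–Schwarz gives $\mathbb E\|\widehat h_g\|^2\gtrsim1$, so (8) is $\gtrsim Md/n\gtrsim dm_*/n$.

Since $dm_*/n\asymp(d/n)^{2s/(2s+1)}$, the two cases prove the theorem. □

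### C.7 Proof of the remaining statements in Theorem 6

**Setup and roadmap.** The classes are nested in $s$, so for the upper bounds assume $s\le1$. Write $x=(1,z^\top)^\top$ and $\delta_0=\sqrt{d/n}$. On each interval, we express the hazard as a smooth function of the first moments of the observed events. We estimate that function with negligible bias, and then identify the remainder as a small mixture.

**Step 1: Invert the moment map.** Let $\mathcal M$ consist of the measures $\mu$ on $\mathbb R^d$ satisfying

$$\int e^{\beta^\top z}d\mu\le e^{\sigma^2|\beta|^2/2}\quad(\beta\in\mathbb R^d),\qquad\int(v^\top x)^2d\mu\ge c_4|v|^2\quad(v\in\mathbb R^{d+1}).$$

For small $c_4$, each risk-set measure $\mu_t=W(t,z)P(dz)$ belongs to $\mathcal M$. Indeed, Paley–Zygmund gives $P(|v^\top x|\ge|v|/2)\gtrsim1$. Moreover $W\ge c_0e^{-\Lambda(1\mid z)}$ and $\mathbb E\Lambda(1\mid Z)\lesssim1$, so $W\gtrsim1$ outside a set of half that probability.

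For $\mu\in\mathcal M$, put $m_\mu(\beta)=\int xe^{\beta^\top z}d\mu$ and $\kappa(\beta)=\log\int e^{\beta^\top z}d\mu$. For bounded $\beta$ and unit $v$, Cauchy–Schwarz gives

$$\int(v^\top x)^2e^{\beta^\top z}d\mu\ \ge\ c_4^2\Big/\int(v^\top x)^2e^{-\beta^\top z}d\mu\ \gtrsim\ 1 .$$

On bounded sets, $\kappa$ is therefore bounded and uniformly strongly convex. By Hölder's inequality, its derivatives of each fixed order have bounded multilinear norms there. None of these bounds depends on $d$ or $\mu$.

Fix a smooth, convex, nondecreasing $\varrho$ that vanishes on $[0,H^2]$ and has slope one beyond $(H+1)^2$. Then $\kappa(\beta)+\varrho(|\beta|^2)$ is globally strongly convex. Let $\beta(y)$ be the inverse of its gradient. Implicit differentiation bounds the derivatives of $\beta(\cdot)$ on bounded sets. Define functions of $z$ by

$$\psi_\mu(y)=\exp\{\beta(y)^\top z-\kappa(\beta(y))\},\qquad\Psi_\mu(m_0,m')=m_0\,\psi_\mu(m'/m_0).$$

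For $|\beta|\le H$, we have $\psi_\mu(\nabla\kappa(\beta))=e^{\beta^\top z-\kappa(\beta)}$.

Choose a convex set $\mathcal D=\{m=(m_0,m'):m_0\ge c_5,\ |m|\le C_5\}$ containing $e^am_\mu(\beta)$ for all $|a|,|\beta|\le H$ and $\mu\in\mathcal M$. Since $P$ is sub-Gaussian, the derivatives of $\Psi_\mu:\mathcal D\to L_2(P)$ of each fixed order are uniformly bounded.

**Step 2: Estimate the risk-set measures.** For $t=(j-1)/K$, we use half of the sample to construct $\widehat\mu_j\in\mathcal M$ with

$$\mathbb E\sup_{|\beta|\le H}|m_{\widehat\mu_j}(\beta)-m_{\mu_t}(\beta)|^2\lesssim\delta_0^2. \tag{9}$$

For $\vartheta=(\beta,v)$ with $|\beta|\le H$ and $|v|\le1$, let $h_\vartheta(z)=(v^\top x)e^{\beta^\top z}$. The map $\vartheta\mapsto h_\vartheta$ is Lipschitz into $L_2(\mu)$, uniformly over $\mathcal M$. Take $2^{-l}$-nets of the parameters for $0\le l\le\lceil\log_2(1/\delta_0)\rceil$. Link each point $\vartheta$ at level $l$ to a nearest point $\vartheta'$ at level $l-1$, with $h_{\vartheta'}=0$ at level zero. Level $l$ has at most $e^{B_l}$ increments $h_\vartheta-h_{\vartheta'}$, for an integer $4\le B_l\lesssim(l+1)d$.

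The $\mu_t$-integral of an increment is the mean of $\mathbf 1\{Y\ge t\}(h_\vartheta-h_{\vartheta'})(Z)$, whose variance is $O(4^{-l})$. Estimate it by the median of $B_l$ block means. There are enough observations because $n/d$ is large. By Chebyshev's inequality in each block, the error exceeds a constant times $y2^{-l}\sqrt{B_l/n}$ with probability at most $(2/y)^{B_l}$. A union bound and integration in $y$ show that the largest level-$l$ error $E_l$ satisfies $\mathbb EE_l^2\lesssim4^{-l}B_l/n$.

For $\mu\in\mathcal M$, take the largest discrepancy between its integrals and these estimates at each level, and sum over levels. Let $\widehat\mu_j$ minimise this sum to within $\delta_0$. Telescoping along the links bounds the unsquared supremum in (9) by $2\sum_lE_l+O(\delta_0)$. Minkowski's inequality proves (9). Write $\Psi_j,\psi_j,\kappa_j$ for the maps associated with $\widehat\mu_j$.

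**Step 3: Remove the nonlinear bias.** The scaled event moment in $I_j$ is

$$m_j=K\,\mathbb E[x\Delta\mathbf 1\{Y\in I_j\}]=K\int_{I_j}e^{a(t)}m_{\mu_t}(b(t))\,dt\in\mathcal D .$$

Draw $k$ further folds, indexed by $l=0,\dots,k-1$, with independent Poisson sizes of mean $n'=n/(4k)$. We analyse them as if the sample were unlimited. They exceed the available data with exponentially small probability, in which case any survival estimate may be returned. Put

$$\widehat m_{jl}=\frac K{n'}\sum_{i\in\text{fold }l}x_i\Delta_i\mathbf 1\{Y_i\in I_j\}.$$

These vectors are unbiased and, by Poisson splitting, independent over both indices. We have $\mathbb E[|x|^q\Delta\mathbf 1\{Y\in I_j\}]\lesssim d^{q/2}/K$. Since $K\lesssim n$, (T4) gives $\mathbb E|\widehat m_{jl}-m_j|^q\lesssim(Kd/n)^{q/2}$ for each fixed $q\ge2$.

Let $\bar m_j$ be the projection of $\widehat m_{j0}$ onto $\mathcal D$, and define

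$$T_j=\sum_{l=0}^{k-1}\frac1{l!}\Psi_j^{(l)}(\bar m_j)[\widehat m_{j1}-\bar m_j,\dots,\widehat m_{jl}-\bar m_j],\qquad\widetilde\Lambda=\frac1K\sum_{j\le K\tau}T_j .$$

Condition on the $\widehat\mu_j$ and fold zero. The $T_j$ are then independent. The mean of $T_j$ is the Taylor polynomial of $\Psi_j$ evaluated at $m_j$, so its bias is $O(|\bar m_j-m_j|^k)$. Replacing the arguments by their means one at a time bounds its variance in $L_2(P)$ by $O(Kd/n)$. Consequently,

$$\mathbb E\Big\|\widetilde\Lambda-\frac1K\sum_{j\le K\tau}\Psi_j(m_j)\Big\|^2\lesssim\frac dn+\Big(\frac{Kd}n\Big)^k\lesssim\delta_0^2. \tag{10}$$

**Step 4: Freeze the risk set.** Let $\widetilde m_j=K\int_{I_j}e^{a(t)}m_{\widehat\mu_j}(b(t))\,dt\in\mathcal D$, and let $q_j=\Pr\{(j-1)/K\le Y<j/K\}$. By Hölder's inequality, replacing $\mu_t$ by $\mu_{(j-1)/K}$ changes $m_j$ by $O(q_j^{3/4})$. Because $\sum_jq_j\le1$, we have $K^{-1}\sum_jq_j^{3/4}\le K^{-3/4}\le\delta_0$. By (9) and the Lipschitz property of $\Psi_j$, (10) remains true with $\widetilde m_j$ in place of $m_j$.

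**Step 5: Identify the remainder.** On $I_j$, put $y(t)=\nabla\kappa_j(b(t))$ and $r(t)=e^{a(t)+\kappa_j(b(t))}$. Let $\bar y$ be the $r$-weighted mean of $y$. Then $\lambda(t\mid\cdot)=r(t)\psi_j(y(t))$ and $\Psi_j(\widetilde m_j)/K=\psi_j(\bar y)\int_{I_j}r$. The linear Taylor term integrates to zero, leaving

$$\int_{I_j}\lambda(t\mid\cdot)\,dt-\frac{\Psi_j(\widetilde m_j)}K=\int_{I_j}r\int_0^1(1-\eta)\,\psi_j''\big(\bar y+\eta(y-\bar y)\big)[y-\bar y,y-\bar y]\,d\eta\,dt. \tag{11}$$

Call $e^{\beta^\top z}(v^\top x)(v'^\top x)$ an *atom* if $|v|,|v'|\le1$ and $|\beta|$ is at most a suitable constant. Since $\psi_j(y)$ is the exponential of a linear form in $x$, its second derivative in direction $y-\bar y$ is a combination of two atoms with total weight $O(|y-\bar y|^2)$.

The weighted mean minimises weighted squared error, and $\nabla\kappa_j$ is Lipschitz. The total weight in (11), summed over $j$, is therefore $\lesssim\int|b-P_Kb|^2$, where $P_K$ averages over intervals. Apply Poincaré's inequality to modes at most $K$ and contraction to the rest. This gives

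$$\int|b-P_Kb|^2\lesssim\sum_m\min(m/K,1)^2|\theta_m|^2\lesssim K^{-2s}.$$

The last incomplete interval contributes $O(1/K)=O(\delta_0)$ in norm. We conclude that

$$\Lambda(\tau\mid\cdot)-\widetilde\Lambda=u+e,\qquad\mathbb E\|e\|^2\lesssim d/n, \tag{12}$$

where $u$ is a mixture of atoms with total weight $O(K^{-2s})$. Atoms have bounded moments of every fixed order. Thus $\|u\|\lesssim K^{-2s}$, and $\widehat S=\exp\{-\max(\widetilde\Lambda,0)\}$ proves part (i).

**Step 6: Prove part (ii).** For the upper bound, choose $k$ with $4s(1-1/k)\ge1$, and take $K=\lceil(n/d)^{1-1/k}\rceil$.

For the lower bound, take $Z\sim N(0,I_d)$, $a=0$, no censoring before time one, and constant $b\in\{\pm\alpha/\sqrt n\}^d$ for a small $\alpha$. Adjacent vertices have $n$-sample Kullback–Leibler divergence $O(\alpha^2)$. For any two vertices $b,b'$, with probability at least $1/2$ both linear predictors lie in $[-3,3]$ and differ by at least $|b-b'|/2$. Their survival functions at any $\tau\ge1/2$ are therefore $\gtrsim|b-b'|$ apart. Assouad's lemma gives risk $\gtrsim d/n$.

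**Step 7: Prove the upper bound in part (iii).** Theorem 3 covers $s=0$, so let $s>0$. Take $K=\lceil(n/d)^{1-1/k}\rceil$ and $\eta=K^{-2s}$. Let $\mathcal G$ consist of the functions $\eta h$ clipped to $[-1,1]$, where $h$ runs over the atoms in a $1/n$-net of their parameters. Then $\log|\mathcal G|\lesssim d\log n$, and $\|g\|\lesssim\eta$ for all $g\in\mathcal G$.

Discretisation changes an atom by $O(1/n)$ in norm. Clipping changes $\eta h$ by at most $\eta^q\||h|^q\|$ for every $q\ge1$, which is $O(\delta_0)$ for a large fixed $q$. Hence (12) holds with $u=u_c$ and $|c|_1\lesssim1$.

On $\mathcal B_s\cap\mathcal L_s$, apply Proposition 1 to a fresh split, with $\mathcal F$ from Appendix C.3. The risk is

$$\lesssim\frac{d\log n}n+K^{-2s}\sqrt{\frac{d\log n}n}\lesssim(\log n)\Big(\frac dn\Big)^{\frac12+2s(1-1/k)}.$$

Since $k$ is arbitrary and (3) holds, this proves the upper bound. The lower bound was proved in Appendix C.4. □
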